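# Altruism Can Alternately Improve and Worsen Congestion Exponentially Often in Series-Parallel Nonatomic Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** As the share of altruists in a routing game grows from zero to one, equilibrium total latency moves from its selfish value to the optimum. We ask which curves it can trace when the network is series-parallel and all agents may use all routes. Hill and Brown stated that the curve never rises; we show that it is almost unconstrained. For strictly increasing posynomial latencies, with no bound on degree or network size, the excess over the optimum can approximate a continuous function if and only if that function is nonnegative and vanishes at full altruism. With affine latencies and $O(k)$ edges, total latency can cross its selfish value $2^k$ times. For affine latencies with binary-encoded coefficients, it is NP-complete to decide whether the curve ever rises, and whether it ever exceeds its selfish value. The size of these fluctuations is limited: with affine latencies, all the rises together amount to at most a quarter of the selfish total latency.

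## I. INTRODUCTION

Autonomous vehicles and navigation services can be programmed to account for the delay they impose on others. If every agent routes in this *altruistic* way, traffic is optimal. Adoption is gradual, however, so a planner also needs to understand the intermediate stages.

A partly altruistic population can do worse than a selfish one, an effect called *perversity* [2]. The usual response has been to look for topologies that exclude it. Series-parallel networks are the natural candidates, since they are immune to Braess's paradox [11]. Hill and Brown [1] consider such networks when both types of agent can use every route. Their main theorem states that total latency is then nonincreasing in the altruistic share.

We study the whole dependence of total latency on this share. Which functions occur, and how complicated can they be on a small network? The answers show, in particular, that the monotonicity theorem of [1] is false as stated. Our results, all for series-parallel networks with unrestricted routes, are the following.

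1. Theorem 3.1 characterizes the possible curves up to an additive constant, both in the uniform limit and exactly at finitely many shares. It concerns strictly increasing posynomial latencies, with degree and network size unrestricted.
2. Theorem 3.2 shows that, with affine latencies and $m$ edges, the largest possible number of alternations between benefit and harm is $2^{\Theta(m)}$. It also shows that detecting perversity or non-monotonicity is NP-complete for binary-encoded coefficients.
3. Theorem 3.3 bounds the total variation of the curve, for affine latencies, by half of the selfish total latency.

*Organization:* Section II gives the model and earlier work, and Section III states the results. Sections IV–VI prove them, using lemmas proved in the Appendix. Section VII gives a numerical example, and Section VIII concludes.

## II. MODEL AND RELATED WORK

### A. Routing Problem

A *network* $G$ is a two-terminal series-parallel graph, directed from origin to destination, with a latency function $\ell_e$ on each edge. Thus $G$ is a single edge, a series composition $G_1\cdot G_2$, or a parallel composition $G_1\parallel G_2$. Each $\ell_e$ is a *posynomial*, that is, a polynomial with nonnegative coefficients.

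Traffic is altruistic (type $\mathrm a$) or selfish (type $\mathrm s$). Both types may use every origin–destination path, so all our games are *symmetric* and *Braess-resistant* in the sense of [1]. Unless stated otherwise, the demands are $r^{\mathrm a}=r$ and $r^{\mathrm s}=1-r$. A flow has edge flows $x_e=x_e^{\mathrm a}+x_e^{\mathrm s}$ and total latency
$$\mathcal L(x)=\sum_e x_e\ell_e(x_e).$$

### B. Heterogeneous Routing Game

Selfish agents have edge costs $\ell_e^{\mathrm s}=\ell_e$. Altruists have the marginal costs $\ell^{\mathrm a}_e(x_e)=\ell_e(x_e)+x_e\ell_e'(x_e)$. Let $\Lambda_\theta(x)$ be the least cost of a path for type $\theta$. In a *Nash flow*, each type uses only paths of that cost. Nash flows exist for all demands [4, Corollary 1]. By convexity, a flow minimizes $\mathcal L$ exactly when all its used paths minimize marginal cost.

We call a network *strict* if no latency is constant. We call it *affine* if $\ell_e(x)=R_ex+b_e$ and the edges with $R_e=0$ contain no undirected cycle. In both cases the Nash edge flows are unique (Lemmas 4.1 and 5.1).

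Two normalizations will be used in constructions.

* **Negative constant terms are allowed.** Number the vertices in topological order and add $C(j-i)$ to the latency of each edge $(i,j)$. For large $C$ this restores nonnegativity. It adds the same constant to every path, so it preserves Nash flows and differences in total latency.
* **Any total demand $D>0$ is allowed.** Replacing $\ell_e(x)$ by $D\ell_e(Dx)$ gives an equivalent game with unit demand and the same total latency.

### C. Related Work

Perversity is impossible on parallel networks [2]. Sekar et al. [3] exclude it on serially linearly independent networks with affine latencies, and give examples of harm outside their hypotheses. Brown [5] bounds it on series-parallel networks when path access may be restricted. Yi and Wei [4] give sufficient conditions for benefit and for harm in a fixed game, and exhibit a non-monotone curve on a modified Braess network. For a fleet that minimizes its own delay, Toso et al. [6] prove monotonicity in the fleet share on parallel networks under regularity assumptions. We know of no earlier characterization of the attainable curves, or hardness result for the two decision problems studied here.

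With one type of agent, edge flows on a series-parallel network can be chosen nondecreasing in the demand [7]. Exponentially many equilibrium regimes are known when demand [8] or an emission price [9] varies. Those examples use nested Braess graphs, which are not series-parallel.

We borrow several ideas. Lemma 4.1 is a nonatomic counterpart of the two-player uniqueness theorem of Bhaskar et al. [10], and its cost monotonicity was stated in [1, Corollary 4.2]. Theorem 3.1 is in the spirit of the Sonnenschein–Mantel–Debreu theorem [12]. Composing folds to create oscillations is familiar from neural networks [13]. Hiding an NP-hard problem along an exponentially long solution path appears in [14], and encoding truth assignments by residues goes back to [15].

## III. CONTRIBUTION: SERIES-PARALLEL TOPOLOGY BARELY CONSTRAINS THE RESPONSE TO ALTRUISM

**Definition 1.** The *curve* $L_G(r)$ of a strict or affine network is its Nash total latency at altruistic share $r$. Its *excess* is $\mathcal E_G(r)=L_G(r)-L_G(1)$.

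Two constraints are immediate. The excess is nonnegative, because full altruism is optimal. Also, once the excess is zero it stays zero: in an optimal Nash flow, selfish agents can be relabeled as altruists without moving. Our first result says that finitely many observations obey no other constraint.

**Theorem 3.1.**

*(a) A continuous $f:[0,1]\to\mathbb R$ is a uniform limit of excesses of strict networks if and only if $f\ge0$ and $f(1)=0$.*

*(b) Let $0\le r_1<\dots<r_k=1$. Some strict network satisfies $\mathcal E_G(r_i)=f_i$ for all $i$ if and only if all $f_i\ge0$, $f_k=0$, and $f_i=0$ implies $f_{i+1}=0$ for $i<k$.*

*(c) Let $0<\bar r<1$. Every continuous $f:[0,\bar r]\to\mathbb R$ with $f(0)=0$ is a uniform limit of functions $L_G-L_G(0)$ with $G$ both strict and affine.*

The theorem does not bound the size of $G$ or the baseline $L_G(1)$, and our proofs of (a) and (b) use latencies of unbounded degree. The next result concerns small affine networks.

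**Theorem 3.2.**

*(a) For each $k\ge1$ there are an affine network with $8k+34$ edges and an increasing sequence of $2^{k+1}$ shares at which $L_G-L_G(0)$ is alternately negative and positive. On an affine network with $m$ edges, such a sequence has length at most $3\cdot4^m$.*

*(b) For affine networks with binary-encoded rational coefficients, both of the following problems are NP-complete:*

* Perversity: *is $L_G(r)>L_G(0)$ for some $r$?*
* Non-monotonicity: *is $L_G(r')>L_G(r)$ for some $r<r'$?*

Thus, unless NP = coNP, no efficiently verifiable certificate characterizes the games in which altruism is safe at every share. The oscillations in (a) are very small. Our last result shows that most of them have to be.

**Theorem 3.3.** *For every affine network with nonnegative coefficients, the total variation of $L_G$ on $[0,1]$ is at most $L_G(0)/2$. The increases of $L_G$ over any family of disjoint intervals sum to at most $L_G(0)/4$.*

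## IV. PROOF OF THEOREM 3.1

Series composition adds curves, and multiplying all latencies by a positive number scales the curve. It therefore suffices to construct steps and plateaus. We proceed as follows.

1. Lemma 4.1 compares Nash flows at different demands.
2. Lemmas 4.2 and 4.3 supply a falling curve and a rising curve.
3. Lemma 4.4 moves a rise to a chosen share and holds it there.

**Lemma 4.1.** *Consider two Nash flows on a strict network, for arbitrary demands. Let $\Delta^\theta$ and $\Delta\Lambda_\theta$ be the changes in demand and least cost of type $\theta$ from the first flow to the second, and let $\Delta=\Delta^{\mathrm a}+\Delta^{\mathrm s}$.*

*(i) If $\Delta^\theta>0$ and $\Delta\ge0$, then $\Delta\Lambda_\theta\ge0$, strictly if $\Delta>0$.*

*(ii) If $\Delta=0$, and either $\Delta^{\mathrm a}=0$ or $\Delta\Lambda_{\mathrm a}=\Delta\Lambda_{\mathrm s}=0$, then the edge flows coincide.*

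Hence edge flows are unique at each share. They are continuous in $r$, since limits of Nash flows are Nash flows. Moreover, the *index*
$$I_G(r)=\Lambda_{\mathrm a}-2\Lambda_{\mathrm s}$$
is nondecreasing, and two shares with the same index have the same edge flows.

**Lemma 4.2.** *For $0\le\alpha<\beta<(1+\alpha)/2$, a strict affine network with two edges has excess*
$$P_{\alpha,\beta}(r)=\big(\beta-\max\{r,\alpha\}\big)_+^2 .$$

**Lemma 4.3.** *Let $W=e_1\parallel[(e_2\parallel e_3)\cdot(e_4\parallel e_5)]$.*

*(i) For $0<\omega\le10^{-3}$ there are strict affine latencies for which $L_W$ is constant on $[0,\frac29-4\omega]$, rises monotonically by $\omega-368\omega^2$ on $[\frac29-4\omega,\frac29]$, and is constant on $[\frac29,\frac12]$.*

*(ii) For every $\gamma>0$ there are strict latencies with $\mathcal E_W(0)<\gamma\max\mathcal E_W$.*

Part (ii) says that altruists can create far more inefficiency than there was to remove. The next lemma controls when they do so, by adding roads that absorb altruists in a prescribed order.

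**Lemma 4.4.** *Let $H$ be strict, $\rho^*\in[0,1]$, $0<\alpha<\beta<1$ and $0<\mu<\beta-\alpha$. Let $\rho$ equal $0$ on $[0,\alpha]$, $\rho^*$ on $[\alpha+\mu\rho^*,\,\beta-\mu(1-\rho^*)]$ and $1$ on $[\beta,1]$, and be linear in between. There are strict networks $G_K$, affine if $H$ is, such that*
$$\mathcal E_{G_K}\to\mu\,\mathcal E_H\circ\rho\quad\text{uniformly as }K\to\infty .$$
*For each $\beta'\in(\beta,1]$, the excess $\mathcal E_{G_K}$ vanishes on $[\beta',1]$ for all large $K$.*

*Proof of Theorem 3.1:* Necessity in (a) and (b) was shown in Section III. For sufficiency, let $U\subseteq[0,1)$ be a relatively open interval, let $A\subset U$ be nonempty and compact, and let $\gamma>0$. We claim that some strict network satisfies
$$\mathbf 1_A-\gamma\le\mathcal E_G\le\mathbf 1_U+\gamma,\qquad \mathcal E_G=0\ \text{ on }[\sup U,1].\tag{1}$$

If $0\in U$, use a multiple of $P_{\alpha,\beta}$ with $\max A\le\alpha<\beta<\sup U$ and $\beta$ close to $\alpha$. Otherwise choose $[\alpha,\beta]\subset U$ and $\mu>0$ with $A\subseteq[\alpha+\mu,\beta-\mu]$. Take $W$ from Lemma 4.3(ii) with parameter $\gamma/2$, scaled so that $\max\mathcal E_W=1/\mu$. Apply Lemma 4.4 with $\rho^*$ a maximizer of $\mathcal E_W$. This gives (1) for large $K$.

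(a) Fix $\varepsilon>0$. For $j\ge0$ let $A_j=\{f\ge(j+1)\varepsilon\}$ and $U_j=\{f>j\varepsilon\}$. Only finitely many $A_j$ are nonempty, and each meets finitely many components of $U_j$. Apply (1) to every such component $U$, with $A=A_j\cap U$. Connect the resulting networks in series and scale by $\varepsilon$. Since
$$f-\varepsilon\le\varepsilon\sum_j\mathbf 1_{A_j}\le\varepsilon\sum_j\mathbf 1_{U_j}\le f+\varepsilon,$$
the excess is within $2\varepsilon$ of $f$ when $\gamma$ is small.

(b) If all $f_i=0$, use one edge. Otherwise let $j$ be the last index with $f_j>0$. The vectors $(\mathcal E_G(r_1),\dots,\mathcal E_G(r_j))$, over strict networks with $\mathcal E_G(r_{j+1})=0$, form a convex cone. By (1), its closure contains every coordinate unit vector. A convex subset of $\mathbb R^j$ contains the interior of its closure, so the cone contains the positive vector $(f_1,\dots,f_j)$.

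(c) Apply Lemma 4.4 to the network of Lemma 4.3(i), with $\rho^*=2/9$ and $\beta-\mu>\bar r$. On $[0,\bar r]$, the limit is a monotone upward step confined to $[\alpha,\alpha+\mu]$. Lemma 4.2 gives arbitrarily narrow downward steps. Partition $[0,\bar r]$ finely, and place in each interval a step whose height is the increment of $f$ there. By uniform continuity, the sum approximates $f$. ∎

## V. PROOF OF THEOREM 3.2

The proof has three ingredients.

1. Lemma 5.1 bounds the complexity of an affine curve.
2. Lemma 5.2 uses eight edges to feed a subnetwork approximately a quarter of the absolute value of a change in selfish demand.
3. Lemma 5.3 composes these folds to place a bump at every member of a residue class.

**Lemma 5.1.** *An affine network with $m$ edges has unique Nash edge flows for all demands. At most $4^m$ closed intervals cover $[0,1]$, on each of which $L_G$ is a convex polynomial of degree at most two. For rational data, the endpoints and coefficients have polynomial bit size, and Nash flows can be computed in polynomial time.*

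In particular, $L_G$ is $2^{\mathrm{poly}}$-Lipschitz. It is nonincreasing on $[1-2^{-\mathrm{poly}},1]$, because its last piece is convex and is minimized at $1$.

Fix $0<w\le1/100$ and $0<\eta\le1/4$.

**Definition 2.** An affine network is a *module of size* $S\ge1$ if the following holds. For selfish demand $S+t$ with $|t|\le w$, and any altruistic demand $a\ge S/4$, its Nash flows satisfy
$$\Lambda_{\mathrm a}=0,\qquad\Lambda_{\mathrm s}=V(t),\qquad\mathcal L=\psi(t).$$
Here $V$ and $\psi$ do not depend on $a$, and $V$ is nondecreasing and $2$-Lipschitz with values in $[-2S,0]$.

The *basic module* consists of three parallel edges with latencies $0$, $x-1$ and $3x-2$. For $t\le0$ its edge flows are $(a+t,\frac12,\frac12)$, with $-t$ altruists on the second edge. For $t\ge0$ they are $(a,\frac12+\frac34t,\frac12+\frac14t)$. In both cases the first edge carries only altruists. This is a module of size $1$, with
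$$V(t)=-\tfrac12+\tfrac34t_+,\qquad\psi(t)=-\tfrac12+\tfrac14t_++\tfrac34t_+^2.\tag{2}$$

**Lemma 5.2.** *Given a module of size $S$ and $c\in[-w,0]$, there is a module of size $10S$, with eight more edges, whose total latency is*
$$\eta\,\psi\big(c+\sigma(t)\big)+\chi(t).$$
*Here $\chi$ is $20w$-Lipschitz, $\sigma\ge0$ is $\frac14$-Lipschitz, and $0\le|t|/4-\sigma(t)\le\eta w$.*

**Lemma 5.3.** *Let $k\ge1$, and let $1/\delta\ge100$ be an integer. There is a rational $\lambda\in(0,\delta2^{-k}]$ with the following property. Put $r(u)=\frac29+\lambda(u-\frac12)$. For any integers $0\le p<q\le2^k$, an affine network with $8k+27$ edges satisfies*
$$L_G(r(u))=\varphi(u)_++\chi(u)\qquad(0\le u\le2^k),$$
*where $\chi$ is $\delta$-Lipschitz, $\varphi$ is $1$-Lipschitz, and*
$$\big|\varphi(u)-\tfrac14+\operatorname{dist}(u,p+q\mathbb Z)\big|\le\delta .$$
*Both $\lambda$ and the network can be computed in time polynomial in $k$ and $\log(1/\delta)$.*

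*Proof of Theorem 3.2:* A convex piece contains at most three points of an alternating sequence, which gives the bound $3\cdot4^m$. Perversity is witnessed by an endpoint of a piece. Non-monotonicity is witnessed by the minimizer and the right endpoint of a piece. By Lemma 5.1, both problems are therefore in NP.

*Counting residue classes.* Take $N\ge1$ groups of residue classes. Each group consists of at most seven distinct classes with a common modulus at most $2^k$. Let $\nu(j)\le N$ be the number of classes containing the integer $j$.

Set $\delta=1/(700N2^k)$, and connect in series one network from Lemma 5.3 for each class. Let $B(u)$ be the resulting curve at $r(u)$ minus its value at $r(\frac12)=\frac29$. If $j$ is an integer nearest to $u$, then $\varphi(u)<0$ for every class not containing $j$. Also, $\varphi(\frac12)<0$ for every class. Summing the errors gives, on $[0,2^k]$,
$$\big|B(u)-\nu(j)(\tfrac14-|u-j|)_+\big|\le\tfrac1{50},\qquad B'(u)\le\nu(j)+\tfrac1{50}\ \text{ a.e.}\tag{3}$$

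*Controlling the other shares.* Add in series a multiple of $P_{0,r(0.4)}$. By the Lipschitz bound, a multiplier of polynomial bit size makes the total curve nonincreasing on $[0,r(0.35)]$, with a fall of at least $N+1$ there. Call this network $G_0$. By (3),
$$L_{G_0}\le L_{G_0}(0)-N\quad\text{on }[r(0.35),r(0.5)].\tag{4}$$

We will also use a *tail correction*. Put
$$\alpha_0=r(2^k-\tfrac12),\qquad\alpha_{i+1}=\alpha_i+\tfrac14(1-\alpha_i),\qquad\beta_i=\alpha_i+\tfrac13(1-\alpha_i).$$
The function $P_{\alpha_i,\beta_i}$ is constant on $[0,\alpha_0]$ and has slope at most $-(1-\alpha_i)/6$ on $[\alpha_i,\alpha_{i+1}]$. By the remarks after Lemma 5.1, polynomially many such terms, with multipliers of polynomial bit size, make any given affine curve nonincreasing on $[\alpha_0,1]$.

*Alternations.* Compute $X=L_{G_0}(0)-L_{G_0}(\frac29)\ge N$. Add to $G_0$ the network of Lemma 4.3(i) with $\omega=\lambda/40$, scaled to rise by $X-N/4+1/8$. Call the result $G_1$. The rise occurs within $[r(0.4),r(0.5)]$, so (3) and (4) give $L_{G_1}\le L_{G_1}(0)$ on $[0,\frac29]$. Furthermore,
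$$L_{G_1}(r(u))-L_{G_1}(0)=B(u)-\tfrac N4+\tfrac18\qquad(\tfrac12\le u\le2^k).\tag{5}$$
By (3), this is positive at integers $j$ with $\nu(j)=N$. It is negative at half-integers, and negative throughout if $\nu<N$ everywhere.

For (a), take $N=1$ and the single class $\mathbb Z$. The signs alternate at $u=\frac12,1,\frac32,\dots,2^k$, and $G_1$ has $(8k+27)+2+5$ edges.

*Hardness.* Take a 3-SAT formula with $N$ clauses, each on three distinct variables. Assign the $i$th prime to the $i$th variable, and let $k$ be least such that $2^k$ exceeds the product of these primes. Encode truth values by the residues $0$ and $1$.

The seven satisfying assignments of a clause give a group of seven classes modulo the product of its three primes. If $\nu(j)=N$ for some $j$, the formula is satisfiable. Conversely, the Chinese remainder theorem turns a satisfying assignment into such a $j$ in $[1,2^k-1]$. By (5), $G_1$ with its tail corrected is perverse exactly when the formula is satisfiable.

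For non-monotonicity, instead add to $G_0$ the multiple of $P_{0,1/3}$ whose derivative with respect to $u$ is $-(N-\frac12)$ at $u=\frac12$. On $[0,2^k]$ this derivative stays within $9\delta N\le\frac1{50}$ of that value. Then correct the tail.

If the formula is unsatisfiable, (3) makes the total slope negative for $0.35\le u\le2^k-\frac12$, so the whole curve is nonincreasing. If $\nu(j)=N$ with $1\le j<2^k$, the increase from $u=j-\frac14$ to $u=j$ is at least
$$\tfrac N4-\tfrac2{50}-\tfrac14\big(N-\tfrac12+\tfrac1{50}\big)>0 .$$
Both reductions take polynomial time. ∎

## VI. PROOF OF THEOREM 3.3

We bound changes in total latency by the movement of the flow, and that movement by the growth of the index $I=\Lambda_{\mathrm a}-2\Lambda_{\mathrm s}$. Write $\|x\|^2=\sum_eR_ex_e^2$.

**Lemma 6.1.** *On an affine network with nonnegative coefficients, let $x$ be a Nash flow at share $r$ and let $\tilde x$ be any unit flow. Then*
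$$\mathcal L(x)-\mathcal L(\tilde x)\le\sqrt{(1-r)L_G(0)}\;\|x-\tilde x\| .$$

*Proof of Theorem 3.3:* Let $x,\tilde x$ be Nash flows at shares $r<\tilde r$. For each type, the Nash conditions give
$$\sum_e\big(\ell_e^\theta(\tilde x_e)-\ell_e^\theta(x_e)\big)(\tilde x_e^\theta-x_e^\theta)\le\big(\Lambda_\theta(\tilde x)-\Lambda_\theta(x)\big)(\tilde r^\theta-r^\theta).$$
Adding the selfish inequality to half the altruistic one yields
$$\|\tilde x-x\|^2\le\tfrac12(\tilde r-r)\big(I(\tilde r)-I(r)\big).$$
Since $\Lambda_{\mathrm s}\le\Lambda_{\mathrm a}\le2\Lambda_{\mathrm s}$, we have $I(0)\ge-L_G(0)$ and $I(1)\le0$.

Take a partition $0=r_0<\dots<r_n=1$, and apply Lemma 6.1 in both directions on each interval. By Cauchy–Schwarz,
$$\sum_i|L_G(r_{i+1})-L_G(r_i)|\le\Big(L_G(0)\sum_i(1-r_i)(r_{i+1}-r_i)\Big)^{1/2}\Big(\frac{L_G(0)}2\Big)^{1/2}.$$
Refinement cannot decrease the left side, and the sum on the right tends to $\frac12$ as the mesh shrinks. This proves the first claim. Since $L_G(1)\le L_G(0)$, increases account for at most half of the variation. ∎

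## VII. FIVE EDGES ALREADY VIOLATE MONOTONICITY

Here is Lemma 4.3(i) with $\omega=10^{-3}$ and nonnegative coefficients. Route $9.138$ units through $e_1\parallel[(e_2\parallel e_3)\cdot(e_4\parallel e_5)]$.

| Edge | $e_1$ | $e_2$ | $e_3$ | $e_4$ | $e_5$ |
|---|---|---|---|---|---|
| Latency | $x+1.908$ | $x+1$ | $x+0.954$ | $x+0.954$ | $4x$ |
| Flow, altruistic mass $\le2$ | $5.092$ | $2$ | $2.046$ | $3.046$ | $1$ |
| Flow, altruistic mass $2.014$ | $5.087$ | $2.014$ | $2.037$ | $3.050$ | $1.001$ |

All altruists use $e_2e_4$. The additional altruists relieve $e_3$, which draws selfish agents from $e_1$. Some of those agents continue onto $e_5$, whose marginal cost is high. Total latency rises from $63.966$ to $63.966632$.

This contradicts [1, Theorem 3.1]. It also contradicts the path-flow ordering of [1, Lemma 4.3], on which that theorem rests: the selfish path $e_3e_5$ loses flow when altruists turn selfish.

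## VIII. CONCLUSIONS

On series-parallel networks with unrestricted routes, congestion can follow almost any pattern as altruism spreads. With affine latencies, the pattern can be exponentially complicated and hard to test, although its total variation is bounded. We leave open whether Theorem 3.1(a) holds with bounded degree, and whether the problems in Theorem 3.2(b) are strongly NP-hard.

## APPENDIX

*Proof of Lemma 4.1:* We use induction on the network. Both claims hold for one edge. A Nash flow restricts to a Nash flow on each component, and we index component quantities by $j=1,2$. Least costs add in series. In parallel, a component used by type $\theta$ attains $\Lambda_\theta$, so
$$\Delta_j^\theta>0\ \Rightarrow\ \Delta\Lambda_\theta\ge\Delta\Lambda_{\theta,j},\qquad\Delta_j^\theta<0\ \Rightarrow\ \Delta\Lambda_\theta\le\Delta\Lambda_{\theta,j}.\tag{6}$$

(i) The series case follows by addition. In the parallel case, label the components so that $\Delta_1^\theta>0$. If $\Delta_1>0$ or $\Delta_1=\Delta=0$, then (6) and induction finish the proof. Otherwise $\Delta_1\le0<\Delta_2$, and we are again done if $\Delta_2^\theta>0$.

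In the remaining case, the other type $\theta'$ has $\Delta_1^{\theta'}<0<\Delta_2^{\theta'}$. Component 2 gives $\Delta\Lambda_{\theta'}>0$. Component 1, with the two flows exchanged, gives $\Delta\Lambda_{\theta'}\le0$. This is a contradiction.

(ii) We show that the hypothesis passes to both components. In series, this is clear if $\Delta^{\mathrm a}=0$. Otherwise, by (i), $\Delta\Lambda_{\theta,1}$ and $\Delta\Lambda_{\theta,2}$ have the same weak sign. Their sum is zero, so both vanish.

In parallel, suppose $\Delta_1>0>\Delta_2$. Some type has $\Delta_1^\theta>0$, so $\Delta\Lambda_\theta>0$. The hypothesis then forces $\Delta^\theta=0$. Hence $\Delta_2^\theta<0$ and $\Delta\Lambda_\theta<0$, a contradiction. Thus $\Delta_1=\Delta_2=0$.

Now suppose $\Delta_j^{\mathrm a}\ne0$. By (i) and (6), for each type, $\Delta\Lambda_\theta$ has the weak sign of $\Delta_j^\theta$, and $\Delta\Lambda_{\theta,j}$ lies between $0$ and $\Delta\Lambda_\theta$. If $\Delta^{\mathrm a}=0$, the other component gives the opposite sign. So $\Delta\Lambda_\theta=0$ under either hypothesis, and $\Delta\Lambda_{\theta,j}=0$. ∎

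*Proof of Lemma 4.2:* Use parallel edges with latencies $(1+\alpha-2\beta)(x-\alpha)$ and $(2\beta-\alpha)(x-1+\alpha)$. When the first edge carries $x$, its latency exceeds that of the second by $x-\alpha$, and its marginal cost exceeds that of the second by $2(x-\beta)$. Hence the Nash value of $x$ is the median of $\alpha,r,\beta$, and the excess is $(\beta-x)^2$. ∎

*Proof of Lemma 4.3:* Let $\ell_5(x)=4(x-1)$ for (i), and $\ell_5(x)=3(x^d-1)/d$ with $d\ge13$ for (ii). Put $v=\ell_5(1+\omega)$. In (ii), take $\omega\le10^{-3}$ so small that $v\le4\omega$. In both cases $3\omega\le v\le4\omega$.

Set $\varepsilon=10v+6\omega\le46\omega$, and define two flows of demand $D=9+3\varepsilon$:
$$z=(5+2\varepsilon,\ 2,\ 2+\varepsilon,\ 3+\varepsilon,\ 1),$$
$$y=z+(-v-\omega,\ 3v+2\omega,\ -2v-\omega,\ v,\ \omega).$$
Let $\ell_i(x)=x-z_i$ for $i\le4$. All latencies vanish at $z$, so $z$ is the selfish Nash flow and $\mathcal L(z)=0$.

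At $y$, the paths $e_1$, $e_3e_4$ and $e_3e_5$ have latency $-v-\omega$. The paths through $e_2$ are slower by $5v+3\omega$. The marginal costs of $e_1,\dots,e_4$ are
$$5+18v+10\omega,\quad2+6v+4\omega,\quad2+6v+4\omega,\quad3+12v+6\omega .$$
That of $e_5$ is $4+8\omega$ in (i) and $3+(d+1)v$ in (ii), and so is at least that of $e_4$. Thus $e_1$, $e_2e_4$ and $e_3e_4$ minimize marginal cost.

Put $y_2$ altruists on $e_2e_4$ and $y_5$ selfish agents on $e_3e_5$. The remaining flow lies on $e_1$ and $e_3e_4$, which suit both types. So $y$ is a Nash flow for every altruistic mass in $[y_2,D-y_5]$, and
$$\mathcal L(y)=-(v+\omega)D+(5v+3\omega)y_2=v-3\omega-(15v^2+29v\omega+12\omega^2).\tag{7}$$

(i) At $z$, the path $e_2e_4$ minimizes marginal cost, so $z$ is a Nash flow for altruistic masses up to $2$. Costs are affine, so for $0\le\tau\le1$ the flow $z+\tau(y-z)$ is a Nash flow with $2+14\omega\tau$ altruists, all on $e_2e_4$. Its total latency is
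$$(\omega-690\omega^2)\tau+322\omega^2\tau^2,$$
which increases to $\omega-368\omega^2$. As $D=9+138\omega$, the corresponding shares lie in $[\frac29-4\omega,\frac29]$. Finally, $D-y_5>D/2$.

(ii) The binomial theorem and (7) give $\mathcal L(y)\ge\big(\frac32(d-1)-368\big)\omega^2$. The marginal costs at $z$ are $(5,2,2,3,3)+\varepsilon(2,0,1,1,0)$, and the first vector sums to $5$ on every path. So every feasible flow $z+\zeta$ satisfies
$$\mathcal L(z+\zeta)\ge\varepsilon(2\zeta_1+\zeta_3+\zeta_4)+\sum_{i\le4}\zeta_i^2\ge-\tfrac32\varepsilon^2\ge-3174\,\omega^2 .$$
Hence $\mathcal E_W(0)\le3174\,\omega^2$, while $\max\mathcal E_W\ge\mathcal L(y)$. Take $d$ large. ∎

*Proof of Lemma 4.4:* Set $(\mu_0,\mu_1,\mu_2,\mu_3)=(\mu,\ \alpha,\ \beta-\alpha-\mu,\ 1-\beta)$. Let $H'$ be $H$ with latencies $\ell_e(x/\mu)$. For a flow on $H'$, write $I_0=\Lambda_{\mathrm a}-2\Lambda_{\mathrm s}$. Choose $C$ with $|I_0|<C$ for all flows of value at most one, and put $(I_1,I_2,I_3)=(-C,\ I_H(\rho^*),\ C)$.

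The network $G_K$ has four parallel branches. Branch $0$ is $H'$ in series with an edge of latency $K(x/\mu_0-1)$. Branch $j\ge1$ is an edge of latency $K(x/\mu_j-1)-I_j$.

In a Nash flow, let $x_j$ be the flow on branch $j$ and let $\xi_j=K(x_j/\mu_j-1)$. The least selfish and altruistic costs on the branch have the form $\xi_j+B_j^{\mathrm s}$ and $K+2\xi_j+B_j^{\mathrm a}$. The $B_j^\theta$ are bounded independently of $K$ and $r$, and $B_j^{\mathrm a}-2B_j^{\mathrm s}=I_j$. Adding the altruistic Nash inequality to twice the selfish one shows that
$$\text{altruists use branch }i\text{ and selfish agents use branch }j\ \Longrightarrow\ I_i\le I_j.\tag{8}$$

Since $\sum\mu_j\xi_j=0$, a branch with the largest $\xi_j$ carries flow. The Nash condition for its users bounds $\max\xi_j-\min\xi_j$. So all $\xi_j$ are uniformly bounded, which gives
$$x_j=\mu_j+O(1/K),\qquad\sum_jx_j\xi_j=\sum_j\mu_j\xi_j^2/K=O(1/K).$$

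Take any convergent sequence of Nash flows with $K\to\infty$ and shares tending to $r$. The limit on $H'$, divided by $\mu$, is a unit Nash flow of $H$ at some share $\hat\rho$. The limit satisfies (8) with $I_0=I_H(\hat\rho)$, and total latency tends to $\mu L_H(\hat\rho)-\sum_{j\ge1}\mu_jI_j$.

Compare this limit with a reference allocation, in which the altruistic mass $r$ fills the following in order: branch 1, a fraction $\rho^*$ of branch 0, branch 2, the rest of branch 0, and branch 3. The reference gives branch 0 the share $\rho(r)$, and satisfies (8) with $I_0=I_H(\rho(r))$.

If $\hat\rho>\rho(r)$, some branch $j\ge1$ has fewer altruists in the limit than in the reference. Applying (8) to both allocations gives $I_H(\hat\rho)\le I_j\le I_H(\rho(r))$. The index is nondecreasing, so equality holds, and $L_H(\hat\rho)=L_H(\rho(r))$. The case $\hat\rho<\rho(r)$ is symmetric. Compactness and the continuity of $L_H\circ\rho$ now give uniform convergence.

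Finally, for large $K$ we have $x_3>1-\beta'$, so altruists use branch 3 whenever $r\ge\beta'$. By (8), selfish agents then use no other branch. All used paths therefore minimize marginal cost, and the flow is optimal. ∎

*Proof of Lemma 5.1:* As observed in [3, Proposition 1], the Nash flows are the minimizers of the convex function
$$\sum_e\big(\tfrac12R_ex_e^2+b_ex_e^{\mathrm s}+\tfrac12b_ex_e^{\mathrm a}\big),$$
whose partial derivatives are $\ell_e^{\mathrm s}$ and $\frac12\ell_e^{\mathrm a}$. Two minimizers have the same $x_e$ wherever $R_e>0$. Their difference is then a circulation on a forest, so it is zero. Rational convex quadratic programs can be solved exactly in polynomial time [16].

A flow is a Nash flow exactly when there are vertex potentials for each type such that all reduced costs are nonnegative and, for each pair $(e,\theta)$, either $x_e^\theta$ or the reduced cost vanishes. Each of these $4^m$ choices defines a polyhedron in the share, the flows and the potentials. Its projection onto the share is empty or a closed interval.

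For rational data, linear programming gives points of polynomial bit size over both endpoints. Interpolating between points over the endpoints gives Nash flows that are affine in $r$, along which $\mathcal L$ is a convex quadratic. ∎

*Proof of Lemma 5.2:* Let $M$ be the given module with its latencies multiplied by $\eta$. The new network is
$$e_0\parallel\Big[(e_1\parallel e_2)\cdot\Big(e_3\parallel\big[(e_4\parallel e_5)\cdot\big(e_6\parallel(e_7\cdot M)\big)\big]\Big)\Big].$$

*Latencies.* Put $V_0=\eta V(c)\in[-S/2,0]$ and
$$A=V_0+1.3S-1.7c+0.9w\in[0.8S,\,1.4S].$$
Define reference flows
$$y_2=y_5=A,\qquad y_7=S+c+A,\qquad y_6=y_7-V_0,$$
$$y_4=S+c+y_6,\qquad y_3=y_6+\tfrac43y_4-3w,\qquad y_1=y_3+y_4 .$$
All are at least $0.8S$, and the choice of $A$ gives $y_1=10S$.

Let $\ell_0=\ell_5=0$. For the other edges let $\ell_i(x)=R_i(x-2y_i)+\varepsilon_i$. Here $R_4=\frac43$ and the other $R_i$ are $1$, while $\varepsilon_1=\varepsilon_4=3w$ and the other $\varepsilon_i$ are $0$. At flow $y_i+\Delta_i$, such an edge has marginal cost $2R_i\Delta_i+\varepsilon_i$. It contributes a constant plus $R_i\Delta_i^2+\varepsilon_i\Delta_i$ to total latency.

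A circulation supported on the constant edges vanishes on $e_1,e_2,e_4,e_6,e_7$. It therefore vanishes on $e_0$ and $e_5$, and then on $M$. So the network is affine in our sense.

*Flows.* Let $U=\eta\big(V(c+\sigma)-V(c)\big)$, and define $\sigma\in[0,|t|/4]$ by
$$4\sigma+\kappa U=|t|,\qquad\kappa=\begin{cases}10/3,&t\ge0,\\6,&t<0.\end{cases}$$
The solution exists and is unique because $V$ is continuous and nondecreasing. On each side of zero, $\sigma$ and $U$ are nondecreasing in $|t|$, so $\sigma$ is $\frac14$-Lipschitz. Since $0\le U\le2\eta\sigma$, we have $|t|/4-\sigma\le\eta w$.

Give edge $e_i$ the flow $y_i+\Delta_i$, where $\Delta_1=t$ and:

| | $t\ge0$ | $t<0$ |
|---|---|---|
| $\Delta_2$ | $-\frac12\sigma$ | $\sigma+\frac74U$ |
| $\Delta_3$ | $\frac52\sigma+\frac73U$ | $-\sigma-\frac74U$ |
| $\Delta_4$ | $\frac32\sigma+U$ | $-\frac34U$ |
| $\Delta_5$ | $-\frac12\sigma$ | $-2\sigma-\frac74U$ |
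| $\Delta_6$ | $\frac12\sigma+U$ | $-\sigma-\frac34U$ |
| $\Delta_7$ | $\frac12\sigma$ | $-\sigma-\frac74U$ |

The coefficients of $\sigma$ and $U$ have magnitude at most $4$ and $\kappa$, respectively. So every $\Delta_i$ is $1$-Lipschitz in $t$, and $|\Delta_i|\le w$.

Assign the types as follows.

* Edges $e_1,e_4,e_6$ carry only selfish agents.
* Edges $e_0,e_2,e_5$ carry only altruists. The flow on $e_0$ is $a-A-\Delta_2$, which is positive for $a\ge10S/4$.
* Edge $e_3$ carries $\Delta_2-\Delta_5\in[0,w]$ altruists, which is zero for $t\ge0$. The rest of its flow is selfish.
* Edge $e_7$ and $M$ carry $S+c+\sigma$ selfish agents and $A+\Delta_5\ge S/4$ altruists, who form a Nash flow within $M$.

Both types are conserved, because in both columns
$$\Delta_4=\Delta_6+\sigma,\qquad\Delta_7=\Delta_5+\sigma,\qquad\Delta_1+\Delta_2=\Delta_3+\Delta_4+\Delta_5 .$$

*Selfish agents.* Their cost in $M$ is $V_0+U$. The identities $\Delta_6=\Delta_7+U$ and $\Delta_3=\frac43\Delta_4+\Delta_6$ give
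$$\ell_6=\ell_7+V_0+U,\qquad\ell_3=\ell_4+\ell_6 .$$
Also $\ell_4<0=\ell_5$, $\ell_1<\ell_2$ and $\ell_1+\ell_3<0=\ell_0$. So selfish agents use shortest paths. Their cost is $t+\Delta_3-y_1-y_3+3w$. This is nondecreasing and $2$-Lipschitz in $t$, and lies in $[-20S,0]$.

*Altruists.* Their cost in $M$ is zero. We have
$$\ell_6^{\mathrm a}\ge\ell_7^{\mathrm a},\qquad\ell_4^{\mathrm a}=\tfrac83\Delta_4+3w\ge0,\qquad\ell_1^{\mathrm a}=2t+3w\ge w\ge\ell_2^{\mathrm a}.$$
Moreover, $\ell_3^{\mathrm a}\ge\ell_7^{\mathrm a}$ with equality for $t<0$, and $\ell_2^{\mathrm a}+\ell_7^{\mathrm a}=0=\ell_0^{\mathrm a}$. So altruists use paths of least marginal cost, and that cost is zero.

The flow is therefore a Nash flow. The new edges contribute
$$\chi=\text{const}+\sum_{i\ne0,5}(R_i\Delta_i^2+\varepsilon_i\Delta_i).$$
This does not depend on $a$, and its Lipschitz constant is at most $\frac{38}3w+6w\le20w$. ∎

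*Proof of Lemma 5.3:* Let $n=k+3$ and
$$(\gamma_1,\dots,\gamma_n)=\big(p,\ 2^{k-1}q,\ \dots,\ 2q,\ q,\ \tfrac q2,\ \tfrac q2-\tfrac14\big).$$
Put $u_0=u$ and $u_j=|u_{j-1}|-\gamma_j$. Then $u_1=u-p$ and $|u_1|\le2^kq$. Each of the next $k$ steps halves this bound and preserves distance to $q\mathbb Z$. Hence $|u_{n-1}|=\frac q2-\operatorname{dist}(u,p+q\mathbb Z)$, and
$$u_n=\tfrac14-\operatorname{dist}(u,p+q\mathbb Z).$$

Choose
$$\eta=\tfrac12\delta4^{-n-k},\qquad w=\tfrac1{22}\delta\eta^n4^{-n-1},\qquad h=4^{-k}w,\qquad c_j=-4^{-j}h\gamma_j\in[-w,0].$$
Starting from the basic module, apply Lemma 5.2 with $c_n,c_{n-1},\dots,c_1$ in turn. The result has $8n+3=8k+27$ edges and size $S=10^n$.

Give it total demand $D=\frac97(S-h/2)$, and set $\lambda=h/D$. At share $r(u)$, selfish demand is $S-hu$ with $hu\le w$, and altruistic demand exceeds $S/4$.

The successive modules receive the deviations $t_0=-hu$ and $t_j=c_j+\sigma_j(t_{j-1})$. Each fold divides the previous error by four and adds at most $\eta w$. Therefore $|t_n-4^{-n}hu_n|\le2\eta w$. So $\varphi=4^nt_n/h$ is $1$-Lipschitz in $u$ and lies within $2\eta4^{n+k}=\delta$ of $u_n$.

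By (2) and Lemma 5.2, total latency is $\eta^n(t_n)_+/4$ plus a remainder. The Lipschitz constant of the remainder in $t_0$ is at most $20w\sum_{j\ge0}(\eta/4)^j\le22w$. Multiplying all latencies by $4^{n+1}\eta^{-n}/h$ gives the stated form.

It remains to bound the bit size. Each fold requires one value $V(c)$, computed by Lemma 5.1. This value is determined by a linear system whose matrix involves only the slopes, and the slopes are fixed in advance and have polynomial bit size. By Cramer's rule, each fold multiplies the common denominator of the constant terms by an integer whose bit size is polynomial in $k$ and $\log(1/\delta)$. Before the final scaling, these terms have magnitude $O(10^n)$. So all $n$ folds take polynomial time. ∎

*Proof of Lemma 6.1:* Let $z$ be the selfish Nash flow. As in [11], some path has $z_e\ge x_e$ and $z_e>0$ on every edge. To find it, choose at each parallel composition a component in which $z$ has positive value, at least that of $x$. All edges of this path are used by $z$, so it is a shortest path at $z$. Hence $\Lambda_{\mathrm s}(x)\le L_G(0)$.

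Evaluate all costs at $x$. Suppose $\lambda_{\mathrm s}\le\lambda_{\mathrm a}$ and $\lambda_\theta\le\Lambda_\theta$ for both types. We claim that there are edge numbers $\pi_e^{\mathrm s}\le\pi_e^{\mathrm a}$, with $\pi_e^\theta\le\ell_e^\theta$, such that $\pi^\theta$ sums to $\lambda_\theta$ on every path.

The claim is clear for an edge, and passes directly to parallel components. For series components, first split $\lambda_{\mathrm s}$ into parts $\lambda_{\mathrm s,j}\le\Lambda_{\mathrm s,j}$. Then split $\lambda_{\mathrm a}$ into parts in $[\lambda_{\mathrm s,j},\Lambda_{\mathrm a,j}]$. This is possible because $\Lambda_{\mathrm s,j}\le\Lambda_{\mathrm a,j}$ and $\lambda_{\mathrm s}\le\lambda_{\mathrm a}\le\Lambda_{\mathrm a}$. The claim follows by induction.

Take $\lambda_\theta=\Lambda_\theta$. Then $\pi_e^\theta=\ell_e^\theta$ on every edge used by type $\theta$. By convexity,
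$$\mathcal L(x)-\mathcal L(\tilde x)\le\sum_e\ell_e^{\mathrm a}\,(x_e-\tilde x_e)=\sum_e(\ell_e^{\mathrm a}-\pi_e^{\mathrm a})(x_e-\tilde x_e).$$
Unused edges contribute at most zero, and edges used by altruists contribute zero. The remaining edges form a set $F$ carrying only selfish flow. On $F$,
$$0\le\ell_e^{\mathrm a}-\pi_e^{\mathrm a}\le\ell_e^{\mathrm a}-\ell_e^{\mathrm s}=R_ex_e .$$
Since $b_e\ge0$,
$$\sum_{e\in F}R_ex_e^2\le\sum_ex_e^{\mathrm s}\ell_e(x_e)=(1-r)\Lambda_{\mathrm s}(x)\le(1-r)L_G(0).$$
Cauchy–Schwarz completes the proof. ∎
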